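# THE EXACT EUCLIDEAN CONTRACTION FACTOR OF THE RESTARTED ARNOLDI METHOD FOR STIELTJES FUNCTIONS OF HERMITIAN POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be Hermitian positive definite and let $f$ be a Stieltjes function whose measure has a support with left endpoint $t_0$. In exact arithmetic, every cycle of the restarted Arnoldi method for $f(A)b$ is known to reduce the Euclidean norm of the error. We determine the best reduction factor valid for all vectors $b$ and all cycles, for each $A$, each $f$ and each restart length $m$. Let $\beta_m^*$ be its largest value when $A+t_0I$ has condition number at most $\kappa$. We prove that $1-\beta_m^*\sim (m/\kappa)\coth(\ln(\kappa/m^2)/(4m))$ as $\kappa/m^2\to\infty$. Hence no fixed positive power of the Chebyshev factor $\alpha_m$, which governs the energy norm, bounds the Euclidean reduction per cycle for all $m$ and $\kappa$. In contrast, $\beta_m^*/\alpha_m$ tends to $8/(3\sqrt3)$ if first $m$ and then $\kappa$ tends to infinity. The losses do not accumulate: the relative Euclidean error after $k$ cycles is at most $5\alpha_m^k$.

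**Key words.** matrix functions, restarted Arnoldi method, Stieltjes functions, conjugate gradient method, Euclidean norm, worst-case convergence

**AMS subject classifications.** 65F60, 65F10, 41A10

## 1. Introduction

Restarts keep the storage of a Krylov subspace method for $f(A)b$ bounded. A first cycle of length $m$ computes the Arnoldi basis $V_m$ of $\mathcal K_m(A,b)$ and the approximation

$$f_m=\|b\|_2V_mf(H_m)\hat e_1,\qquad H_m=V_m^HAV_m .$$

Each further cycle approximates the current error in the same way, starting from the $(m+1)$st Arnoldi vector of the preceding cycle. We write $f_m^{(k)}$ for the result of $k$ cycles, with $f_m^{(0)}=0$, and $d^{(k)}=f(A)b-f_m^{(k)}$ for its error.

Throughout, arithmetic is exact, $b\neq0$, and $A$ is Hermitian positive definite with extreme eigenvalues $\lambda_{\min}<\lambda_{\max}$. The function $f$ is a Stieltjes function,

$$f(z)=\int_0^\infty\frac{d\mu(t)}{z+t},\qquad \int_0^\infty\frac{d\mu(t)}{1+t}<\infty,$$

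with a nonzero positive measure $\mu$. We put $t_0=\min\operatorname{supp}\mu$ and

$$\kappa=\frac{\lambda_{\max}+t_0}{\lambda_{\min}+t_0},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha_m=\frac{2}{\rho^m+\rho^{-m}}. \tag{1.1}$$

Frommer, Güttel and Schweitzer [8] proved that the energy norm of $d^{(k)}$ is $O(\alpha_m^k)$. They also proved that its Euclidean norm decreases strictly in every cycle, without saying by how much. The obvious guess, a factor $\alpha_m$ per cycle, is wrong.

**Example 1.1.** Let $A=\operatorname{diag}(1,100)$, $b=(1,4)^T$, $f(z)=z^{-1}$ and $m=1$. Then $f_1=\frac{17}{1601}b$ and

$$\|d^{(1)}\|_2/\|d^{(0)}\|_2=0.9885\ldots,\qquad \alpha_1=0.9801\ldots .$$

The residual after two cycles is a multiple of $b$, so the same ratio occurs in every second cycle.

We find the correct factor for each $A$, $f$ and $m$ (Theorem 4.2). Its largest value $\beta_m^*$ for given $\kappa$ satisfies

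$$1-\beta_m^*\sim\frac m\kappa\coth\frac{\ln(\kappa/m^2)}{4m},\qquad\text{whereas}\qquad 1-\alpha_m\sim\frac{2m^2}{\kappa}, \tag{1.2}$$

as $\kappa/m^2\to\infty$, uniformly in $m$ (Theorem 5.2). In this regime the guaranteed progress of a cycle is only about $m/\kappa$ if $m\ll\ln\kappa$. It is about $4m^2/(\kappa\ln(\kappa/m^2))$ if $m\gg\ln\kappa$. For fixed $\kappa$ we compute the limit of $\beta_m^*/\alpha_m$ as $m\to\infty$ (Theorem 6.2). To our knowledge these results are new even for $f(z)=z^{-1}$, where they describe the worst-case Euclidean error of $m$ steps of the conjugate gradient method (CG).

Monotonicity of the Euclidean error is due to Hestenes and Stiefel [11] for CG, to Druskin [5] for the exponential, and to Frommer [7] for Stieltjes functions. The worst case of CG in the energy norm was found by Greenbaum [9], and Lemma 4.1 is the Euclidean counterpart of her formula. Schweitzer [13] and, with optimal constants, Chen and Persson [3] compare the unrestarted error for Stieltjes functions with that of the best approximation from the Krylov subspace. In the Euclidean norm such comparison constants grow with the condition number, and they do not determine the contraction factor. Colbrook, Stepaniants and Townsend [4] describe the limits of the Ritz values as $k\to\infty$, whereas we ask for a bound that holds in every cycle.

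Section 2 collects the known results that we use. Section 3 reduces the problem to CG, and section 4 gives the exact factor. Sections 5 and 6 evaluate it for short and for long cycles. Section 7 bounds the error after several cycles.

## 2. Restarted Arnoldi approximations and known error bounds

Replacing $A$ by $A+t_0I$ and $f(z)$ by $f(z-t_0)$ changes neither $f(A)b$ nor its approximations. *In all proofs we therefore assume $t_0=0$.* If a cycle reaches an invariant subspace within $m$ steps, the method terminates, and all errors from then on are zero.

**Theorem 2.1** (equations (2.3), (2.4) and (3.3) in [8]). *Let $t_0=0$ and assume that the first $k$ cycles do not terminate. Let $p_j$ be the polynomial of degree $m$ with $p_j(0)=1$ whose zeros are the Ritz values of cycle $j$, and let $P_k=p_1\cdots p_k$. Then cycle $k+1$ starts from a multiple of $r^{(k)}=P_k(A)b$, and*

$$d^{(k)}=\int_0^\infty(A+tI)^{-1}r^{(k)}\,\frac{d\mu(t)}{P_k(-t)}. \tag{2.1}$$

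The Ritz values are positive, so $P_k(-t)\ge1$. Thus $d^{(k)}$ is a Stieltjes function of $A$ applied to $r^{(k)}$, and $d^{(k+1)}$ is the error of its Arnoldi approximation. The vectors $r^{(k)}$ do not depend on $f$.

**Theorem 2.2** (Corollary 2.6 and equation (4.8) in [8]). *We have $\|d^{(k+1)}\|_2<\|d^{(k)}\|_2$ unless $d^{(k)}=0$, and*

$$\|d^{(k)}\|_2\le\|b\|_2\sqrt{\lambda_{\max}/\lambda_{\min}}\;f\big(\sqrt{\lambda_{\min}\lambda_{\max}}\big)\,\alpha_m^k. \tag{2.2}$$

For $f(z)=(z+t_0)^{-1}$ the method is restarted CG for $(A+t_0I)x=b$ with initial guess zero. We reserve the symbol $e^{(k)}$ for the errors in this case.

For a set $X=\{x_0<\dots<x_m\}$ of positive numbers, Lagrange interpolation gives

$$u(0)=\sum_{i=0}^m(-1)^i\ell_i\,u(x_i)\quad\text{for }\deg u\le m,\qquad \ell_i=\prod_{j\ne i}\frac{x_j}{|x_j-x_i|}. \tag{2.3}$$

**Theorem 2.3** (see [9]). *Let $t_0=0$ and let $A$ have at least $m+1$ distinct eigenvalues. Then*

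$$\max_b\frac{\|e^{(1)}\|_A}{\|e^{(0)}\|_A}=\max_{X\subseteq\operatorname{spec}(A)}\Big(\sum_{i=0}^m\ell_i\Big)^{-1}\le\alpha_m .$$

## 3. Comparing the Arnoldi error with the CG error

Theorem 6.6 of [8] bounds the error for a Stieltjes function by a multiple of the CG residual. We need a comparison of relative errors with constant one. The proof uses the sign structure of the Lanczos matrix, as does [7].

**Lemma 3.1.** *For every Hermitian positive definite $A$, every $b\ne0$ and every Stieltjes function $f$,*

$$\frac{\|d^{(1)}\|_2}{\|d^{(0)}\|_2}\le\frac{\|e^{(1)}\|_2}{\|e^{(0)}\|_2}.$$

*Proof.* Let $\|b\|_2=1$, and let $N$ be the dimension of the smallest invariant subspace containing $b$. We may assume $N>m$. Change the sign of every second vector in the Arnoldi basis of this subspace. Then $A$ is represented by a positive definite tridiagonal matrix $J$ with negative off-diagonal entries $-h_1,\dots,-h_{N-1}$.

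Let $\pi_j(t)$ and $\chi_j(t)$ be the principal minors of $J+tI$ with indices $1,\dots,j$ and $j+1,\dots,N$, respectively, where $\pi_0=\chi_N=1$. By Cramer's rule, $G=(J+tI)^{-1}$ has the positive entries

$$G_{ij}=h_i\cdots h_{j-1}\,\pi_{i-1}\chi_j/\pi_N,\qquad i\le j .$$

The quotients $\pi_{i-1}/\pi_i$ and $\chi_{i+1}/\chi_i$ are diagonal entries of inverses of principal submatrices of $J+tI$. Hence they decrease with $t$.

The solution of $(A+tI)x=b$ has the coordinates $\xi_j(t)=G_{1j}$. The residual after $m$ CG steps is $h_1\cdots h_m/\pi_m$ times the $(m+1)$st basis vector. Multiplying it by $G$, we find that the CG error has the coordinates $q_j(t)\xi_j(t)$, where $q_j=1$ for $j>m$ and

$$q_j=\prod_{i=j}^m h_i^2\,\frac{\pi_{i-1}}{\pi_i}\,\frac{\chi_{i+1}}{\chi_i}=\prod_{i=j}^m\frac{G_{i,i+1}^2}{G_{ii}G_{i+1,i+1}},\qquad j\le m.$$

The first product shows that $q_j(t)$ is nonincreasing in $t$. The second shows that it is nondecreasing in $j$, because $G$ is positive definite.

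Next, $\xi_{j+1}/\xi_j=h_j\chi_{j+1}/\chi_j$ decreases with $t$. Therefore $\xi_j(t)/\xi_j(0)$ is nonincreasing in $j$, and so is

$$y_j=\int_0^\infty\frac{\xi_j(t)}{\xi_j(0)}\,d\mu(t).$$

The coordinates of $d^{(0)}$ are $y_j\xi_j(0)$. Those of $d^{(1)}$ are $\int q_j\xi_j\,d\mu$, and they lie between $0$ and $q_j(0)y_j\xi_j(0)$. Consequently,

$$\frac{\|d^{(1)}\|_2^2}{\|d^{(0)}\|_2^2}\le\frac{\sum_jq_j(0)^2y_j^2\xi_j(0)^2}{\sum_jy_j^2\xi_j(0)^2}\le\frac{\sum_jq_j(0)^2\xi_j(0)^2}{\sum_j\xi_j(0)^2}=\frac{\|e^{(1)}\|_2^2}{\|e^{(0)}\|_2^2}.$$

The second step is Chebyshev's sum inequality for the oppositely ordered sequences $q_j(0)^2$ and $y_j^2$, with weights $\xi_j(0)^2$. ∎

By (2.1), the lemma applies to every cycle, and $d^{(k)}$ vanishes exactly when $e^{(k)}$ does. This gives the following theorem.

**Theorem 3.2.** *Under the assumptions of Lemma 3.1,*

$$\frac{\|d^{(k+1)}\|_2}{\|d^{(k)}\|_2}\le\frac{\|e^{(k+1)}\|_2}{\|e^{(k)}\|_2}\qquad\text{whenever }d^{(k)}\neq0.$$

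*In particular, $\|d^{(k)}\|_2/\|f(A)b\|_2\le\|e^{(k)}\|_2/\|e^{(0)}\|_2$ for all $k$.*

## 4. The exact contraction factor for Stieltjes matrix functions

For $X$ as in (2.3) and $0\le c\le x_0$ define

$$g_c(x)=\frac{2\sqrt{c(x-c)}}{x},\qquad \Phi(X,c)=\sum_{i=0}^m\ell_i\,g_c(x_i),\qquad \Phi(X)=\max_{0\le c\le x_0}\Phi(X,c).$$

Note that $g_c(x)\le1$, with equality only at $x=2c$. For a Hermitian positive definite matrix $B$ with at least $m+1$ distinct eigenvalues, put

$$\beta_m(B)=\max_{X\subseteq\operatorname{spec}(B),\ |X|=m+1}\ \frac1{\Phi(X)}. \tag{4.1}$$

With fewer distinct eigenvalues the first cycle is exact.

We begin with CG. Describing the next-to-last step of a Krylov method by the numbers $\ell_i$ is a known device; see [9, 12].

**Lemma 4.1.** *Let $t_0=0$ and let $A$ have at least $m+1$ distinct eigenvalues. Then*

$$\max_b\frac{\|e^{(1)}\|_2}{\|e^{(0)}\|_2}=\beta_m(A).$$

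*Let $X$ attain (4.1), let $c$ maximize $\Phi(X,\cdot)$, and let $w_i$ be a unit eigenvector for $x_i$. Then the maximum is attained at*

$$b=\sum_{i=0}^mb_iw_i,\qquad b_i^2=\ell_i\,x_i\sqrt{x_i-c}. \tag{4.2}$$

*Proof.* Let $\|e^{(0)}\|_2=1$ and $e^{(1)}=p(A)e^{(0)}\ne0$, where $p=p_1$. Let $\nu(x)$ be the squared norm of the component of $e^{(0)}$ in the eigenspace for $x$. The Galerkin condition reads

$$\sum_{x\in\operatorname{spec}(A)}\nu(x)\,x^2p(x)q(x)=0\qquad\text{for }\deg q<m. \tag{4.3}$$

Keep $p$ fixed, and maximize $\sum\nu(x)p(x)^2$ over all probability vectors $\nu$ satisfying (4.3). This linear program has $m+1$ equality constraints, so it has a solution supported on at most $m+1$ points. On $m$ or fewer points, (4.3) would force $\nu p=0$, whereas the maximum is positive. The support is therefore a set $X$ of exactly $m+1$ points.

The vectors $(z_i)$ with $\sum_i z_iq(x_i)=0$ for all $\deg q<m$ form a line. Applying (2.3) to $xq(x)$ identifies this line, and we obtain

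$$\nu(x_i)\,x_i^2\,p(x_i)=C(-1)^i\ell_ix_i,\qquad C\ne0. \tag{4.4}$$

The numbers $y_i=(-1)^ip(x_i)$ thus all have the same sign. Since $\sum\ell_iy_i=p(0)=1$, they are positive. By (4.4), the value of the linear program is $U/W$, where

$$U=\sum_{i}\frac{\ell_iy_i}{x_i},\qquad W=\sum_{i}\frac{\ell_i}{x_iy_i}.$$

For $0\le c\le x_0$ we have $1-cU=\sum_i\ell_iy_i(x_i-c)/x_i$. The Cauchy–Schwarz inequality therefore gives

$$\frac UW\,\Phi(X,c)^2\le4cU(1-cU)\le1. \tag{4.5}$$

This proves $\|e^{(1)}\|_2\le\beta_m(A)$.

Conversely, let $X$ and $c$ be as in the statement. The derivative of $\Phi(X,\cdot)$ tends to $+\infty$ at $0$ and to $-\infty$ at $x_0$. Hence $0<c<x_0$ and

$$\sum_i\frac{\ell_i\,(x_i-2c)}{x_i\sqrt{x_i-c}}=0. \tag{4.6}$$

Choose $y_i$ proportional to $(x_i-c)^{-1/2}$ with $\sum\ell_iy_i=1$. This makes the first inequality in (4.5) an equality. Equation (4.6) says that $2cU=1$, so the second is an equality too.

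Let $p$ be the polynomial of degree at most $m$ with $p(x_i)=(-1)^iy_i$. Then $p(0)=1$ by (2.3). For the vector (4.2), the weights $\nu(x_i)=b_i^2/x_i^2$ satisfy (4.4), and hence (4.3). So $p$ is the CG residual polynomial, and the squared error ratio is $U/W=\Phi(X)^{-2}$. ∎

Restarting makes this factor sharp for each individual Stieltjes function. The reason is the two-periodicity of restarted CG on $m+1$ eigenvalues, which goes back to Forsythe [6].

**Theorem 4.2.** *Let $A$ be Hermitian positive definite with at least $m+1$ distinct eigenvalues, and let $f$ be a Stieltjes function. Then*

$$\|d^{(k+1)}\|_2\le\beta_m(A+t_0I)\,\|d^{(k)}\|_2\qquad\text{for all }b\text{ and all }k\ge0 .$$

*There is a vector $b$, depending only on $A$, $t_0$ and $m$, for which the method does not terminate and*

$$\lim_{j\to\infty}\frac{\|d^{(2j+1)}\|_2}{\|d^{(2j)}\|_2}=\beta_m(A+t_0I).$$

*Proof.* The inequality follows from Theorem 3.2 and Lemma 4.1.

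For the limit take $b$ from (4.2). As in (4.4), the Galerkin conditions of the first two cycles show that $b_i^2p_1(x_i)$ and $b_i^2p_1(x_i)^2p_2(x_i)$ are both proportional to $(-1)^i\ell_ix_i$. Neither constant is zero, since neither polynomial can vanish at all $m+1$ points. Thus $P_2=p_1p_2$ has a constant value $\gamma\neq0$ on $X$. Hence $r^{(2)}=\gamma b$, and the cycles repeat with period two.

Put $d\mu_j(t)=P_2(-t)^{-j}d\mu(t)$. By (2.1),

$$d^{(2j)}=\gamma^j\int(A+tI)^{-1}b\,d\mu_j(t),\qquad d^{(2j+1)}=\gamma^j\int\frac{(A+tI)^{-1}p_1(A)b}{p_1(-t)}\,d\mu_j(t).$$

The function $P_2(-t)$ is strictly increasing and at least $1+t/\lambda_{\max}$, so $\mu_j$ is finite for $j\geq1$. Since $0\in\operatorname{supp}\mu$, for every $\delta>0$ we have

$$\frac{\mu_j([\delta,\infty))}{\mu_j([0,\delta/2])}=O\Big(\Big(\frac{P_2(-\delta/2)}{P_2(-\delta)}\Big)^j\Big)\to0 .$$

After normalization, $\mu_j$ therefore converges weakly to the unit mass at $0$. Both integrands are bounded and continuous. Hence the ratio of the norms tends to $\|p_1(A)A^{-1}b\|_2/\|A^{-1}b\|_2=\beta_m(A)$. ∎

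Unlike monotonicity, a contraction factor below one that is independent of $f$ does not extend to the functions $\exp(-sz)$. Suppose that the first cycle does not terminate and that $b$ has a component in the eigenspace for $\lambda_{\min}$. Then all Ritz values exceed $\lambda_{\min}$, so the relative error after that cycle tends to $1$ as $s\to\infty$.

## 5. Short cycles and a logarithmic loss

Let $\beta_m^*$ be the supremum of $\beta_m(B)$ over all $B$ with condition number at most $\kappa$. Let $\mathcal X$ be the family of sets $\{1=x_0<\dots<x_m\le\kappa\}$. We first express $\beta_m^*$ through a convex–concave problem.

**Proposition 5.1.** *For $m\geq1$ and $\kappa>1$,*

$$\frac1{\beta_m^*}=\min_{X\in\mathcal X}\Phi(X)=\max_{0\le c\le1}\ \inf_{X\in\mathcal X}\Phi(X,c), \tag{5.1}$$

*and $\alpha_m<\beta_m^*<(1-1/\kappa)^m$.*

*Proof.* The quantity $\Phi(X)$ is invariant under scaling of $X$, so we may take $x_0=1$. The minimum exists because $\Phi(X,\frac12)\ge\kappa^{-1/2}\sum\ell_i$ tends to infinity when two points approach each other.

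The function $\Phi(X,c)$ is concave in $c$. We claim that it is convex in the variables $s_j=\ln x_j$, $1\le j\le m$. Let $c>0$ and $\psi(s)=-\ln|1-\exp s|$. Then $\psi''(s)=1/(4\sinh^2(s/2))$ is positive and decreases with $|s|$. We have $\ln\ell_0=\sum_j\psi(-s_j)$ and, for $i\ge1$,

$$\ln\big(\ell_ig_c(x_i)\big)=\sum_{j\ne0,i}\psi(s_i-s_j)+\Big[\psi(s_i)-\tfrac12\psi(s_i-\ln c)\Big]-s_i+\text{const}.$$

The bracket is convex because $s_i-\ln c\ge s_i>0$. This proves the claim. For a continuous convex–concave function on a product of convex sets, one of which is compact, infimum and supremum may be interchanged [14]. This gives (5.1).

If $X$ consists of the Chebyshev extreme points of $[1,\kappa]$, then (2.3) gives $\Phi(X)<\sum\ell_i=1/\alpha_m$. Finally, every $X\in\mathcal X$ satisfies $\Phi(X,\frac12)>\ell_0\ge(1-1/\kappa)^{-m}$. ∎

**Theorem 5.2.** *Let $L=\frac12\ln(\kappa/m^2)$ and $M=m\coth(L/(2m))$. As $L\to\infty$, uniformly in $m\ge1$,*

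$$1-\beta_m^*=(1+o(1))\,M/\kappa .$$

*Proof.* For $X\in\mathcal X$ and $1\le i\le m$ put

$$\tau_i=\frac{\kappa}{x_i}\ge1,\qquad a_i=\frac{\tau_i^m}{\prod_{j\ne0,i}|\tau_i-\tau_j|},\qquad S=\sum_{i=1}^m\tau_i,\qquad Z=\frac1{\sqrt\kappa}\sum_{i=1}^ma_i\sqrt{\tau_i}.$$

Then $\ell_0=\prod_i(1-\tau_i/\kappa)^{-1}$ and $\ell_i=a_i/(\kappa-\tau_i)$. For $x\geq1$ and $c\le1$ we have $g_c(x)\le2x^{-1/2}$ and $g_{1/2}(x)\ge x^{-1/2}$. Also $g_c(1)\le g_{1/2}(1)=1$. It follows that

$$\frac{S+Z}{\kappa}\le\Phi(X)-1\le\frac{S+2Z}{\kappa-S}, \tag{5.2}$$

where the upper bound requires $S<\kappa$. Since $\coth y\le1+1/y$, we have $M/\kappa\to0$. So it suffices to prove $\min_X\Phi(X)-1\sim M/\kappa$. Fix $\varepsilon\in(0,1)$.

*Step 1: a slow spectrum.* Let $L'=(1-\varepsilon)L\ge2$, $q=\coth(L'/(2m))$ and $\eta=q^{-2}$. Note that $q\le2m$. With $T_m$ the Chebyshev polynomial, choose $z_i=1/\tau_i$ to be the zeros of

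$$T(z)=T_m\Big(\frac{1+\eta-2z}{1-\eta}\Big).$$

Then $1<\tau_i<q^2\le4m^2$, so $X\in\mathcal X$ for large $L$. We have $T(0)=\cosh L'$ and

$$S=-T'(0)/T(0)=mq\tanh L'\le M/(1-\varepsilon),$$

because $y\coth y$ is increasing. Moreover,

$$|T'(z_i)|=\frac m{\sqrt{(z_i-\eta)(1-z_i)}}\ge m\sqrt{\tau_i},\qquad a_i=\frac{\tau_i^2\,T(0)}{|T'(z_i)|}\le\frac{\tau_i^{3/2}\exp L'}{m}.$$

Using $\sqrt\kappa=m\exp L$ and $\sum\tau_i^2\le4m^2S$, we get $Z\le4S\exp(-\varepsilon L)$. By (5.2),

$$\Phi(X)-1\le\frac{1+o(1)}{1-\varepsilon}\,\frac M\kappa .$$

*Step 2: no spectrum is slower.* We show that $S<(1-\varepsilon)M$ implies $Z\ge M$ once $L$ exceeds a bound depending only on $\varepsilon$. By (5.2), this completes the proof.

Now let $q=M/m$ and $D=q^2-1$. From $m\le S<(1-\varepsilon)M$ we get $q>1/(1-\varepsilon)$, so $L/m$ is bounded. Hence, with constants depending only on $\varepsilon$,

$$D\asymp m^2/L^2,\qquad M\asymp m^2/L. \tag{5.3}$$

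We estimate the mean of $\ln|F|$, where $F(\tau)=\tau^m/\prod_{i=1}^m(\tau-\tau_i)$, in two ways. The mean is taken with respect to the shifted Marchenko–Pastur distribution

$$\tau=1+\tfrac D2(1+\cos\varphi),\qquad d\omega=\tfrac1\pi(1-\cos\varphi)\,d\varphi,\qquad0\le\varphi\le\pi .$$

Write a real number $s$ as $1+\frac D2(1+y)$, with $y=(w+w^{-1})/2$ and $|w|\le1$. The expansion

$$\ln|\cos\varphi-y|=-\ln|2w|-2\sum_{n\geq1}\operatorname{Re}(w^n)\frac{\cos n\varphi}n$$

gives

$$\int\ln|\tau-s|\,d\omega=\ln(D/4)-\ln|w|+\operatorname{Re}w .$$

For $|y|\le1$ the right-hand side equals $\ln(D/4)+y$. For $y>1$ it is at most $\ln(D/4)+y$, since $v+\exp(-v)\le\cosh v$ for $v\geq0$. This covers $s=\tau_i$, where $y=2(\tau_i-1)/D-1$. For $s=0$ we have $w=-(q-1)/(q+1)=-\exp(-L/m)$. Summing, we obtain

$$\int\ln|F|\,d\omega\ge L-m\frac{q-1}{q+1}+m-\frac{2(S-m)}D=L+\frac{2(M-S)}D\ge(1+\varepsilon)L. \tag{5.4}$$

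The last step uses $2M/D=m\sinh(L/m)\ge L$.

On the other hand, partial fractions give

$$\tau F(\tau)=\tau+S+R(\tau),\qquad R(\tau)=\sum_{i=1}^m\frac{\pm a_i\tau_i}{\tau-\tau_i}.$$

With $Q=\sum a_i\tau_i$, this implies

$$|F|\le\Big(1+\frac SD+\frac Q{D^2}\Big)\Big(1+\frac D\tau\Big)\Big(1+\frac{D|R|}Q\Big). \tag{5.5}$$

Boole's lemma [2] states that, for positive $c_i$ and $y$, the set of real $\tau$ with $|\sum c_i/(\tau-\tau_i)|>y$ has length $2\sum c_i/y$. We apply it separately to the terms of $R$ with each sign. The set where $|R|>y$ thus has length at most $4Q/y$.

In the variable $v=(\tau-1)/D$, the density of $\omega$ is $\frac2\pi\sqrt{(1-v)/v}\le v^{-1/2}$. A set of $\tau$ of length $\delta D$ therefore has $\omega$-measure at most $2\sqrt\delta$. It follows that

$$\omega\{D/\tau>y\}\le2y^{-1/2},\qquad\omega\{D|R|/Q>y\}\le4y^{-1/2}.$$

So the logarithms of the last two factors in (5.5) have means bounded by an absolute constant. Together with (5.4), this yields

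$$1+S/D+Q/D^2\gtrsim\exp((1+\varepsilon)L).$$

By (5.3), $S/D=O(L)$. Hence $Q\gtrsim D^2\exp((1+\varepsilon)L)$ for large $L$. Since $\tau_i\le S<M$, a second use of (5.3) gives

$$Z\ge\frac Q{\sqrt{\kappa M}}\gtrsim M\,L^{-5/2}\exp(\varepsilon L).$$

Thus $Z\ge M$ for large $L$. ∎

Theorem 5.2 proves (1.2). It also gives

$$\frac{\ln\beta_m^*}{\ln\alpha_m}\sim\frac1{2m}\coth\frac L{2m}\le\frac1{2m}+\frac1L .$$

The right-hand side tends to zero when $m$ and $L$ both grow. With Theorem 4.2 we obtain the following limit on quantitative versions of the monotonicity in Theorem 2.2.

**Corollary 5.3.** *Let $f$ be a Stieltjes function with $t_0=0$, for instance $z^{-1/2}$, and let $\theta>0$. There are a restart length $m$, a Hermitian positive definite $A$ and a vector $b$ such that $\|d^{(k+1)}\|_2>\alpha_m^\theta\|d^{(k)}\|_2$ for all sufficiently large even $k$.*

## 6. Long cycles

We parametrize $[1,\kappa]$ over the unit circle by

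$$x(\zeta)=\frac{\kappa+1}2-\frac{\kappa-1}4\big(\zeta+\zeta^{-1}\big).$$

Then $x(\rho)=0$, $x(1)=1$, and

$$x(\zeta)-x(\sigma)=\frac{\kappa-1}{4\sigma}(1-\sigma\zeta)(1-\sigma/\zeta). \tag{6.1}$$

For a real polynomial $h$, we regard $|h(\zeta)|$ on $|\zeta|=1$ as a function of $x\in[1,\kappa]$. We call $h$ *admissible* if $h(0)>0$ and $h$ has no zero in the closed unit disk. The next lemma is the classical Bernstein–Szegő construction; see, e.g., [1].

**Lemma 6.1.** *Let $h$ be a real polynomial of degree at most $2m$. Then*

$$u_h(x(\zeta))=\tfrac12\big(\zeta^{-m}h(\zeta)+\zeta^mh(1/\zeta)\big)$$

*defines a polynomial $u_h$ of degree at most $m$ with $|u_h|\le|h|$ on $[1,\kappa]$. If $h$ is admissible, then*

$$\min_{X\in\mathcal X}\sum_i\ell_i\,|h|(x_i)=u_h(0).$$

*Proof.* The right-hand side of the definition is a symmetric Laurent polynomial of degree at most $m$. At $\zeta=\exp(\mathrm i\varphi)$ it equals $|h|\cos(m\varphi-\arg h)$. This proves the first statement, and (2.3) then gives $\sum\ell_i|h|(x_i)\ge u_h(0)$ for every $X$.

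If $h$ is admissible, then $m\varphi-\arg h$ moves continuously from $0$ to $m\pi$ on $[0,\pi]$. Its first passages through $0,\pi,\dots,m\pi$ define a set $X\in\mathcal X$ with $u_h(x_i)=(-1)^i|h|(x_i)$. For this set equality holds. ∎

**Theorem 6.2.** *Fix $\kappa>1$, and let $\sigma\in(\rho,1)$ solve $\sigma^{-1}-\sigma=\frac12(\rho^{-1}-\rho)$. Then*

$$\lim_{m\to\infty}\frac{\beta_m^*}{\alpha_m}=\frac{\sigma(1-\rho^2)^2}{2\sqrt{\rho(\sigma-\rho)(1-\rho\sigma)^3}} .$$

*As $\kappa\to\infty$, this limit tends to $8/(3\sqrt3)=1.5396\ldots$*

*Proof.* For continuous $g\geq0$ on $[1,\kappa]$, let $\Gamma(g)$ be the exponential of the Poisson integral of $\ln g(x(\zeta))$ at the point $\rho$. For fixed admissible $h$,

$$\alpha_mu_h(0)\to h(\rho)=\Gamma(|h|)\qquad\text{as }m\to\infty.$$

By the theorems of Weierstrass and Fejér–Riesz, every positive continuous function on $[1,\kappa]$ is a uniform limit of functions $|h|$ with $h$ admissible. Put $\Gamma^*=\sup_{0\le c\le1}\Gamma(g_c)$.

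Let $0<c<1$, and let $h$ be admissible with $|h|\le g_c$. By (5.1) and Lemma 6.1, $1/\beta_m^*\ge u_h(0)$ for large $m$. Letting $|h|$ approach $g_c$ gives

$$\liminf_{m\to\infty}\alpha_m/\beta_m^*\ge\Gamma(g_c).$$

Now let $\varepsilon>0$. By monotone convergence, for each $c\in[0,1]$ there is an admissible $h$ with $|h|>g_c$ and $h(\rho)<\Gamma^*+\varepsilon$. The same $h$ serves for all nearby $c$, so finitely many $h$ serve for all of $[0,1]$. By the max–inf formula in (5.1) and Lemma 6.1, $1/\beta_m^*$ is at most the largest of the corresponding values $u_h(0)$ when $m$ is large. Hence

$$\limsup_{m\to\infty}\alpha_m/\beta_m^*\le\Gamma^*.$$

It remains to compute $\Gamma^*$ and to see that it is attained in $(0,1)$. Write $c=x(\sigma)$, where for the moment $\sigma$ ranges over $[\rho,1]$. By (6.1),

$$g_c(x(\zeta))=\frac{2\sqrt{\rho(\sigma-\rho)(1-\rho\sigma)}}{\sigma}\,\frac{|1-\sigma\zeta|}{|1-\rho\zeta|^2},\qquad\Gamma(g_c)=\frac{2\sqrt{\rho(\sigma-\rho)(1-\rho\sigma)^3}}{\sigma(1-\rho^2)^2}.$$

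The derivative of $\Gamma(g_c)$ with respect to $\sigma$ has the sign of $2\rho(1-\sigma^2)-(1-\rho^2)\sigma$. The maximum is therefore attained at the interior point named in the theorem.

Finally, if $\rho=1-\delta$ and $\delta\to0$, then $\sigma=1-\delta/2+O(\delta^2)$, and $\Gamma^*\to3\sqrt3/8$. ∎

## 7. The error after several cycles

Since $\beta_m^*>\alpha_m$, the bound $(\beta_m^*)^k$ is pessimistic for large $k$. We end by showing that all cycles together lose only an absolute constant against $\alpha_m^k$. We pass from the Euclidean norm to the energy norm by a weighted polynomial estimate, as is customary in regularization theory [10].

**Lemma 7.1.** *Let $s=\alpha_m^{-2}-1$. There is a polynomial $u$ of degree at most $m$ with $u(0)=1$ and $xu(x)^2\le4/s$ on $[1,\kappa]$. If $s\ge1$, it also satisfies $xu(x)^2\le4\alpha_m^2$ there.*

*Proof.* Take $h(\zeta)=\sum_{j=0}^{2m}(\rho\zeta)^j$ and $u=u_h/u_h(0)$, and put $y=\rho^m$. By (6.1), $\sqrt x=|1-\rho\zeta|/(1-\rho)$. Hence $(1-\rho)\sqrt x\,|u_h(x)|\le1+y^2$. Since $m(1-\rho)\ge1-y$, we also have

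$$2y(1-\rho)u_h(0)=\frac{1-\rho^{4m+2}}{1+\rho}+(2m+1)(1-\rho)y^2\ge\frac{1-y^4}2+2y^2(1-y).$$

Therefore

$$\sqrt x\,|u(x)|\le\frac{4y(1+y^2)}{1-y^4+4y^2(1-y)}\le\frac{4y}{1-y^2}=\frac2{\sqrt s}.$$

The condition $s\ge1$ means $1-y^2\ge2y$. In that case the first denominator is at least $(1+y^2)^2$, which gives the bound $2\alpha_m$. ∎

**Theorem 7.2.** *Let $A$ be Hermitian positive definite, let $f$ be a Stieltjes function, and let $\alpha_m$ be given by (1.1). For all $b$, $m$ and $k$,*

$$\|f(A)b-f_m^{(k)}\|_2\le5\,\alpha_m^k\,\|f(A)b\|_2. \tag{7.1}$$

*The constant $5$ can be replaced by $2$ if $k=1$ or $\alpha_m\le1/\sqrt2$. No absolute constant below $8/(3\sqrt3)$ is possible, even for $k=1$.*

*Proof.* By Theorem 3.2 it suffices to treat CG. Scale so that $\lambda_{\min}=1$ and $\|e^{(0)}\|_2=1$, and put $E_j=\|e^{(j)}\|_A^2$. By Theorems 2.2 and 2.3,

$$\|e^{(j)}\|_2\le1,\qquad\|e^{(k)}\|_2^2\le E_k\le\alpha_m^{2(k-j)}E_j\quad\text{for }j\le k. \tag{7.2}$$

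CG minimizes the energy norm, so $E_{j+1}\le\|u(A)e^{(j)}\|_A^2$ whenever $\deg u\le m$ and $u(0)=1$.

If $\alpha_m\le1/\sqrt2$, that is, $s\ge1$, then Lemma 7.1 gives $E_1\le4\alpha_m^2$. By (7.2), the constant $2$ is valid for all $k$.

Let $s<1$. For $k=1$ the constant $2$ is valid because $2\alpha_m>1$. For general $k$ we use the following fact. For each $K\ge1$ there is a polynomial $u$ with $\deg u\le m$ and $u(0)=1$ such that

$$u^2\le1\ \text{ on }[1,\kappa],\qquad u^2\le(1+Ks)^{-1}\ \text{ on }[K,\kappa].$$

If $K\ge\kappa$, take $(1-x/\kappa)^m$. Otherwise take the normalized Chebyshev polynomial for $[K,\kappa]$. On that interval its square is at most $(1+\phi(\sqrt{K/\kappa})^2)^{-1}$, where $\phi(y)=\sinh(2m\operatorname{artanh}y)$. Since $\phi$ is convex and $\phi(0)=0$, we have $\phi(\sqrt{K/\kappa})^2\ge K\phi(\kappa^{-1/2})^2=Ks$, as required.

This polynomial satisfies $(1+Ks)\,xu(x)^2\le x+K^2s$ on $[1,\kappa]$. Hence

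$$(1+Ks)E_{j+1}\le E_j+K^2s. \tag{7.3}$$

Let $j_0=\lfloor1/s\rfloor$. We claim that $E_j\le8/(s(j+1))$ for $1\le j\le j_0$. For $j=1$ this follows from Lemma 7.1. If it holds for some $j<j_0$, then (7.3) with $K=4/(s(j+2))\ge1$ gives

$$E_{j+1}\le\frac8{s(j+2)}\cdot\frac{j+5+1/(j+1)}{j+6}\le\frac8{s(j+2)}.$$

Thus $E_{j_0}\le8$. Moreover, $\alpha_m^{-2j_0}=(1+s)^{j_0}<3$. By (7.2), $\|e^{(k)}\|_2^2$ is at most $3\alpha_m^{2k}$ for $k\le j_0$ and at most $24\alpha_m^{2k}$ for $k\geq j_0$. This proves (7.1).

The last statement follows from Lemma 4.1 and Theorem 6.2 with $f(z)=z^{-1}$. ∎

Since $zf(z)$ is nondecreasing, the factor in front of $\alpha_m^k$ in (2.2) is at least $\|b\|_2f(\lambda_{\min})\ge\|f(A)b\|_2$. So the bound (7.1) never exceeds five times the bound (2.2). It is smaller by a factor of order $\kappa$ when $f(z)=z^{-1}$ and $b$ is sufficiently close to an eigenvector for $\lambda_{\max}$. We have not determined the best absolute constant in (7.1). It lies between $8/(3\sqrt3)$ and $2$ for one cycle, and between $8/(3\sqrt3)$ and $5$ in general.
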